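# Sharp convergence orders for a Neumann control problem with cell averaged state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a linear-quadratic Neumann control problem with a pointwise constraint $y\le b$ on a smooth convex domain in two or three dimensions. It is discretized by linear finite elements on quasi-uniform meshes, and the constraint is imposed on mean values over the cells of the barycentric dual mesh. Deckelnick and Hinze indicated the bound $O(\sqrt h)$ for the $L^2$ error of the control and left open whether it can be improved to $O(h)$. We show that in general it cannot, and we characterize the data for which an improvement is possible. Let $\mu$ be the multiplier and $\kappa=\int_{\partial\Omega}|\partial_\nu b|\,d\mu$. If $\kappa=0$, the error is $O(h|\log h|)$, provided that in three dimensions the reference control is bounded. If $\kappa>0$, there are quasi-uniform meshes on which the order is exactly $1/2$. For an example on the disc with quadratic polynomial data we determine the error up to constants. The order is $2/3$ on a standard mesh, and every order in $[1/2,1)$ is obtained by changing the number of boundary nodes.

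**Mathematics Subject Classification (2020):** 49M25, 49K20, 65N15, 65N30

**Keywords:** Elliptic optimal control, state constraints, dual mesh, lower error bounds

## 1 Introduction

This paper determines the worst-case accuracy of a finite element method with averaged state constraints. Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a bounded convex domain with smooth boundary $\Gamma$ and outer unit normal $\nu$. Put $A=-\Delta+1$ and $V=\{v\in H^2(\Omega):\partial_\nu v=0\text{ on }\Gamma\}$, and let $\mathcal G:L^2(\Omega)\to V$ be the inverse of $A$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Given $\alpha>0$, $y_0,u_0\in H^1(\Omega)$ and $b\in W^{2,\infty}(\Omega)$, we study
$$\min_{u\in L^2(\Omega)}\ \frac12\|y-y_0\|^2+\frac\alpha2\|u-u_0\|^2\quad\text{subject to } y=\mathcal Gu,\quad y\le b\text{ in }\bar\Omega.\tag{1.1}$$
This problem has a unique solution, which is characterized as follows; see [4, Theorem 5.2] and [7, Theorem 1.1].

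**Theorem 1.1.** *A control $u$ with state $y=\mathcal Gu\le b$ solves (1.1) if and only if there are $p\in L^2(\Omega)$ and a Radon measure $\mu\ge0$ on $\bar\Omega$ with*
$$(p,Av)=(y-y_0,v)+\langle\mu,v\rangle\quad\forall v\in V,\qquad p=\alpha(u_0-u),\qquad\langle\mu,b-y\rangle=0.\tag{1.2}$$

Deckelnick and Hinze [7] discretized (1.1) by linear elements, imposed the constraint at the nodes, and proved $\|u-u_h\|=O(h^{2-d/2-\epsilon})$. Meyer [12] treated additional control constraints. For Dirichlet problems with contact only in the interior, Casas, Mateos and Vexler [5] obtained first order up to a logarithm in both dimensions; see also [2]. Brenner, Oh and Sung [3] treat Neumann conditions under an assumption that keeps the contact set away from the boundary. A survey is given in [1]. These estimates concern nodal constraints.

In [7, Remark 3.8] a second method is proposed, in which the constraint is imposed on mean values over dual cells. The analysis indicated there gives only $O(\sqrt h)$. The computations suggest at least $O(h)$, and the proof of such an estimate is left open. To our knowledge no lower bound for this method has been published.

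We show that the answer depends on the number
$$\kappa:=\int_\Gamma|\partial_\nu b|\,d\mu .$$
For the averaged method on quasi-uniform meshes we prove the following.

* One always has $\alpha\|u-u_h\|^2\le4\kappa h+Ch^{3/2}|\log h|$. If $\kappa=0$, and $u_0\in L^\infty(\Omega)$ in case $d=3$, then $\|u-u_h\|\le Ch|\log h|$ (Theorem 3.5).
* If $\kappa>0$, then refinement at suitable boundary vertices produces a quasi-uniform sequence with $\|u-u_h\|=h^{1/2+o(1)}$ (Theorem 4.6).
* If the absolutely continuous part of $\mu|_\Gamma$ contributes to $\kappa$, then every quasi-uniform family can be refined at $O(h^{-(d-1)/3})$ vertices so that $\|u-u_h\|\ge c\sqrt h$ (Theorem 4.5).
* First order also fails on ordinary meshes. For a problem on the disc with polynomial data and a standard mesh, the exact order is $2/3$ (Theorem 5.1).

In both test problems of [7] the multiplier does not charge the boundary, so this loss could not be observed there.

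The mechanism is as follows. At a boundary contact point, averaging relaxes the constraint by $|\partial_\nu b|$ times the mean distance of the cell from $\Gamma$. A cell that is shallower than its neighbours therefore makes a dent of depth about $h$ in the state. A dent of width $r$ has $H^2$ energy $h^2r^{d-4}$, while its work against a multiplier with a surface density is $hr^{d-1}$. These balance at $r\sim h^{1/3}$, and dents with this spacing have total energy of order $h$. The effect resembles the homogenization of oscillating obstacles [6].

We introduce the method in §2, prove upper bounds in §3 and lower bounds in §4, and treat the example in §5. The Appendix contains a regularity result.

## 2 Finite element discretization

Let $\mathcal T_h$ be a quasi-uniform triangulation of $\Omega$ with vertices $x_j$ and element diameters at most $h$. We always assume that $h$ is small. Curved elements are treated as in [10]: the mesh is the image of a simplicial mesh under a homeomorphism $\Phi_h$ onto $\bar\Omega$ with $|D^k(\Phi_h-\mathrm{id})|\le Ch^{2-k}$, $k=0,1,2$, on each simplex. The space $X_h$ consists of all $v_h$ for which $v_h\circ\Phi_h$ is continuous and piecewise linear. For $d=2$ one may equally use functions that are affine on the curved triangles, as in [7].

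Constants $C,c$ depend on the data and on the mesh regularity, whereas $C_\Omega,c_\Omega$ depend only on $\Omega$. We write $B(a,r)=\{x\in\bar\Omega:|x-a|<r\}$, and $[F]_B$ is the mean of $F$ over $B$. Further, $\rho(x)=\operatorname{dist}(x,\Gamma)$, and $\pi(x)$ is the nearest point on $\Gamma$ for $x$ near $\Gamma$.

Let $I_h$, $P_h$ and $R_h$ be the nodal interpolation, the $L^2$ projection and the $H^1$ projection onto $X_h$, and put $\mathcal G_h=R_h\mathcal G$. We use the standard estimates
$$\|v-R_hv\|+h\|v-R_hv\|_{H^1}\le Ch^k\|v\|_{H^k}\ \ (k=1,2),\qquad\|v-P_hv\|\le Ch\|v\|_{H^1}.\tag{2.1}$$
Interpolation and inverse estimates then give
$$\sum_{T\in\mathcal T_h}\|v-R_hv\|_{L^\infty(T)}^2\le Ch^{4-d}\|v\|_{H^2}^2.\tag{2.2}$$
Schatz's bound $\|v-R_hv\|_{L^\infty}\le C|\log h|\inf_{\chi\in X_h}\|v-\chi\|_{L^\infty}$ ([14, Theorem 2.2 and the remark after it]) implies, with $C$ independent of $q\in[2,\infty]$,
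$$\|v-R_hv\|_{L^\infty}\le Ch^{2-d/q}|\log h|\,\|v\|_{W^{2,q}}.\tag{2.3}$$

The barycentric dual cell $D_j$ is the set on which the hat function of $x_j$ is the largest one. We assign common boundary points to one cell only, so that the cells partition $\bar\Omega$. Put $M_jv=[v]_{D_j}$ and call $\rho_j:=M_j\rho$ the *depth* of $D_j$. The method of [7, Remark 3.8] is
$$\min_{u_h}\ \frac12\|y_h-P_hy_0\|^2+\frac\alpha2\|u_h-P_hu_0\|^2\quad\text{subject to } y_h=\mathcal G_hu_h,\quad M_j(y_h-I_hb)\le0\ \ \forall j.\tag{2.4}$$
It suffices to minimize over $X_h$, so (2.4) is a feasible, strictly convex quadratic program. Its optimality conditions read as follows.

**Lemma 2.1.** *Problem (2.4) has a unique solution $u_h\in X_h$. With $p_h=\alpha(P_hu_0-u_h)$ there is $\mu_h=\sum_j\mu_jM_j$, $\mu_j\ge0$, such that*
$$(p_h,v_h)_{H^1}=(y_h-y_0,v_h)+\langle\mu_h,v_h\rangle\qquad\forall v_h\in X_h.\tag{2.5}$$
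*Moreover $\mu_j=0$ unless $D_j$ is active, that is, unless $M_j(y_h-I_hb)=0$.*

We next describe the refinement used in §4. Every cell contains a ball of radius $ch$. Hence there is $\theta\in(0,1)$, depending only on the mesh regularity, with $\rho_j\ge2\theta h$ for all $j$.

Let $Z$ be a set of boundary vertices, which we process one after another. For $x\in Z$, insert on each current edge at $x$ the point at relative distance $\theta/2$ from $x$, and split every simplex containing that edge into two. This is done on the straight mesh, with $\Phi_h$ unchanged. Call the result $\mathcal T_h[Z]$.

The refined mesh is conforming, and each original simplex is cut into boundedly many pieces of comparable volume. Thus $\mathcal T_h[Z]$ is quasi-uniform, with constants independent of $Z$, and we keep the parameter $h$. The star of each $x\in Z$ has been shrunk by the factor $\theta/2$, and cells of vertices at distance greater than $h$ from $Z$ are unchanged. Therefore
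$$\rho_j\le\theta h\ \text{ if }x_j\in Z,\qquad\rho_j\ge2\theta h\ \text{ if }\operatorname{dist}(x_j,Z)>h.\tag{2.6}$$

## 3 Error analysis

We begin with some auxiliary results. The first is proved in the Appendix.

**Lemma 3.1.** *We have $p,u\in H^1(\Omega)$, and hence $y\in H^3(\Omega)\subset W^{2,6}(\Omega)\subset C^{1,1/2}(\bar\Omega)$. For $v\in H^1(\Omega)\cap C^0(\bar\Omega)$,*
$$\langle\mu,v\rangle=(p,v)_{H^1}-(y-y_0,v),\qquad|\langle\mu,v\rangle|\le C\|v\|_{H^1}.\tag{3.1}$$
*If $\kappa=0$ and $u_0\in L^\infty(\Omega)$, then $u\in L^\infty(\Omega)$.*

Throughout we write
$$z=b-y\ge0,\qquad g=-\partial_\nu b,\qquad e=\|u-u_h\|,\qquad w=\mathcal G(u_h-u),\qquad w_h=R_hw=y_h-R_hy.$$
Then $\|w\|_{H^2}\le C_\Omega e$ and $\|w_h\|_{H^1}\le e$. At an interior zero of $z$ we have $\nabla z=0$. At a boundary zero we have $\nabla z=-g\nu$ and $g\ge0$.

The constraints in (2.4) read $M_jw_h\le\beta_j:=M_j(I_hb-R_hy)$. By (2.3),
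$$|\beta_j-M_jz|\le\eta:=\|y-R_hy\|_{L^\infty}+\|b-I_hb\|_{L^\infty}\le Ch^{3/2}|\log h|.\tag{3.2}$$

**Lemma 3.2.** *Let $r\le1$, let $U_i\subset B(a_i,r)$ be disjoint Borel sets with $a_i\in\bar\Omega$, and let $F\ge0$. Then*
$$\sum_i\mu(U_i)[F]_{B(a_i,r)}\le C\min\{\|F\|_{H^1},\,r^{-1}\|F\|\}.$$
*In particular, $\lambda=\sum_j\mu(D_j)M_j$ satisfies $|\langle\mu-\lambda,R_hv\rangle|\le Ch\|v\|_{H^2}$ for $v\in H^2(\Omega)$.*

*Proof.* Let $k_r\ge0$ be a mollifier at scale $r$ with $k_r(x)\ge cr^{-d}$ for $|x|\le2r$, and let $\tilde F\ge0$ extend $F$ to $\mathbb R^d$. By (3.1), the sum is at most $C\langle\mu,k_r*\tilde F\rangle\le C\|k_r*\tilde F\|_{H^1}$. A bounded $H^1$ extension and the extension by zero give the two bounds.

For the second assertion, an inverse estimate yields
$$\operatorname{osc}_{D_j}R_hv\le Ch\big[\,|\nabla v|+|\nabla(v-R_hv)|\,\big]_{B(x_j,2h)}.$$
Multiply by $\mu(D_j)$ and sum. Apply the first bound to $|\nabla v|$ and the second to $|\nabla(v-R_hv)|$, and use (2.1). ∎

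**Lemma 3.3.** *For $\phi\in V$,*
$$\big|\langle\mu-\mu_h,R_h\phi\rangle-\alpha(u_h-u,A\phi)-(w_h,R_h\phi)\big|\le Ch\|\phi\|_{H^2}.$$

*Proof.* Subtracting (2.5) from (3.1) gives
$$\langle\mu-\mu_h,R_h\phi\rangle=(R_hp-p_h,A\phi)+(y_h-y,R_h\phi).$$
Here $R_hp-p_h=\alpha(u_h-u)+(R_hp-p)+\alpha(u_0-P_hu_0)$ and $y_h-y=w_h+(R_hy-y)$. Now use (2.1). ∎

The next comparison estimate follows the pattern of [2], but leaves a primal and a dual test object free.

**Lemma 3.4.** *Let $\phi\in V$ satisfy $M_jR_h\phi\le\beta_j$ for all $j$. Let $\lambda=\sum_j\lambda_jM_j$ with $\lambda_j\ge0$ satisfy $|\langle\mu-\lambda,R_hv\rangle|\le\Lambda\|v\|_{H^2}$ for all $v\in V$. Then*
$$\alpha e^2\le2\sum_j\lambda_j(\beta_j-M_jR_h\phi)+C\big(\|\phi\|_{H^2}^2+\Lambda^2+h^2\big).$$

*Proof.* By complementarity, $\langle\mu_h,w_h-R_h\phi\rangle=\sum_j\mu_j(\beta_j-M_jR_h\phi)\ge0$. Hence
$$\langle\mu-\mu_h,R_h(w-\phi)\rangle\le\Lambda\|w-\phi\|_{H^2}+\sum_j\lambda_j(\beta_j-M_jR_h\phi).$$
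By Lemma 3.3, the left side is at least $\alpha e^2-Ce\|\phi\|_{H^2}-Ch(e+\|\phi\|_{H^2})$. Young's inequality completes the proof. ∎

**Theorem 3.5.** *On every quasi-uniform family,*
$$\alpha\|u-u_h\|^2\le4\kappa h+Ch^{3/2}|\log h|.$$
*If $\kappa=0$, and if $d=2$ or $u_0\in L^\infty(\Omega)$, then $\|u-u_h\|+\|y-y_h\|_{H^1}\le Ch|\log h|$.*

*Proof.* Apply Lemma 3.4 with $\phi\equiv-\eta$ and $\lambda_j=\mu(D_j)$. By Lemma 3.2 we may take $\Lambda=Ch$. For $x\in D_j\cap\operatorname{supp}\mu$ and $6\le q<\infty$, Taylor expansion and Morrey's inequality give
$$M_jz\le2h|\nabla z(x)|+Ch^{2-d/q}\|z\|_{W^{2,q}}.$$
Since $\int|\nabla z|\,d\mu=\kappa$, we infer from (2.3) and (3.2) that
$$\alpha e^2\le4\kappa h+Ch^{2-d/q}|\log h|\,(1+\|y\|_{W^{2,q}}).\tag{3.3}$$
The choice $q=6$ proves the first assertion.

Under the hypotheses of the second assertion we have $\|y\|_{W^{2,q}}\le Cq$. For $d=2$ this follows from $y\in H^3(\Omega)$, and otherwise from $u\in L^\infty(\Omega)$ and elliptic regularity. Take $q=|\log h|$, and note that $\|y-y_h\|_{H^1}\le e+Ch$. ∎

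In particular $e$ is bounded. Lemma 3.3 with $\phi\equiv1$ then shows that $\mu_h$ has bounded mass.

**Remark 3.6.** Suppose that $M_j$ is replaced by evaluation at $x_j$ for the boundary vertices only. The same proof gives (3.3) without the term $4\kappa h$, because $|\nu(x)\cdot(x_j-x)|\le Ch^2$ for $x\in\Gamma\cap D_j$. For $d=2$, this modified method therefore has error $O(h|\log h|)$ for all data.

## 4 Lower bounds

Fix $g_0,\tau>0$. We call a radius $r$ *admissible* if
$$(h|\log h|)^{2/d}\le r\le r_0,$$
where $r_0\le\alpha$ is sufficiently small in terms of $g_0$, $\tau$, the data and the mesh regularity. Note that $h/r\to0$ as $h\to0$, uniformly for admissible $r$.

For $a\in\Gamma$ put
$$\phi_{a,r}(x)=\chi\big(r^{-2}(|\pi(x)-a|^2+\rho(x)^2)\big),$$
where $\chi$ is a smooth cut-off function with values in $[0,1]$, equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac12,\infty)$. Then $\phi_{a,r}$ belongs to $V$, is supported in $B(a,r)$, equals $1$ on $B(a,r/2)$, and satisfies $|D^k\phi_{a,r}|\le C_\Omega r^{-k}$ for $k\le2$.

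The first lemma shows that the error is large if the discrete constraint is inactive where $\mu$ has mass.

**Lemma 4.1.** *Let $B(a_i,r_i)$ be disjoint balls with $a_i\in\Gamma$ and admissible radii, none of which meets an active cell. Then*
$$\sum_i\mu\big(B(a_i,r_i/2)\big)^2r_i^{4-d}\le C_\Omega\alpha^2e^2+Ch^2.$$

*Proof.* Denote the masses by $m_i$ and the sum by $\Sigma$. Put $\phi=\sum_im_ir_i^{4-d}\phi_{a_i,r_i}$. Then
$$\langle\mu-\mu_h,\phi\rangle=\langle\mu,\phi\rangle\ge\Sigma,\qquad\|\phi\|_{H^2}\le C_\Omega\sqrt\Sigma,\qquad\|R_h\phi\|\le\|\phi\|_{H^1}\le C_\Omega r_0\sqrt\Sigma.$$
Since $m_ir_i^{2-d}\le r_i^{-d/2}\sqrt\Sigma$, estimate (2.3) and admissibility give
$$\|\phi-R_h\phi\|_{L^\infty}\le Ch^2|\log h|\max_im_ir_i^{2-d}\le Ch\sqrt\Sigma.$$
The masses of $\mu$ and $\mu_h$ are bounded, so Lemma 3.3 yields $\Sigma\le(C_\Omega\alpha e+Ch)\sqrt\Sigma$. ∎

For $B=B(a,r)$ we set
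$$E(B)=r^{2-d/2}\|w\|_{H^2(B)}+\|w-w_h\|_{L^\infty(B)}.$$

**Lemma 4.2.** *For $a\in\Gamma$, admissible $r$ and $B=B(a,r)$, there is a vector $\xi\perp\nu(a)$ with*
$$|\xi|\le[\,|\nabla w|\,]_B,\qquad\operatorname{osc}_{x\in B}\big(w_h(x)-\xi\cdot x\big)\le C_\Omega E(B).$$
*For disjoint balls $B_i$ of this kind with radii $r_i$, we have $\sum_ir_i^{d-4}E(B_i)^2\le C_\Omega e^2$.*

*Proof.* Let $\zeta=[\nabla w]_B$. The scaled Poincaré, Sobolev and trace inequalities on the convex set $B$ give
$$\operatorname{osc}_B(w-\zeta\cdot x)\le C_\Omega r^{2-d/2}\|D^2w\|_{L^2(B)},\qquad\|\nabla w-\zeta\|_{L^2(\Gamma\cap B)}\le C_\Omega r^{1/2}\|D^2w\|_{L^2(B)}.$$
On $\Gamma\cap B$ we have $\nabla w\cdot\nu=0$ and $|\nu-\nu(a)|\le C_\Omega r$. Therefore
$$|\zeta\cdot\nu(a)|\le C_\Omega\big(r^{1-d/2}\|D^2w\|_{L^2(B)}+r|\zeta|\big)\le C_\Omega r^{1-d/2}\|w\|_{H^2(B)}.$$
Take for $\xi$ the tangential part of $\zeta$. Finally, each element meets boundedly many $B_i$. By (2.2), the sum is at most $\big(C_\Omega+C\max_i(h/r_i)^{4-d}\big)e^2$, and the maximum tends to zero. ∎

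The next lemma converts a difference in depth into a difference in the state.

**Lemma 4.3.** *Let $a\in\Gamma$ with $g(a)\ge g_0$, let $r$ be admissible, and let $D_j,D_k\subset B(a,r)$. Suppose that $D_k\subset B(a',4h)$ for some $a'\in\Gamma$ with $z(a')=0$, and that $\rho_j\ge\rho_k+\tau h$. If $D_j$ is active, then*
$$M_jw_h-M_kw_h\ge\tfrac12g(a)\tau h.$$

*Proof.* Since $z\in C^{1,1/2}(\bar\Omega)$ and $\partial_\nu z=-g$,
$$|z(x)-z(\pi(x))-g(a)\rho(x)|\le Cr^{1/2}\rho(x)\qquad\text{in }B(a,r).$$
We have $z\circ\pi\ge0$. The tangential gradient of $z$ vanishes at $a'$, so $z\circ\pi\le Ch^{3/2}$ on $D_k$. Using (3.2), we obtain
$$M_jw_h-M_kw_h\ge\beta_j-\beta_k\ge(g(a)-Cr^{1/2})(\rho_k+\tau h)-(g(a)+Cr^{1/2})\rho_k-Ch^{3/2}|\log h|.$$
As $\rho_k\le4h$, the assertion follows for small $r_0$ and $h$. ∎

**Lemma 4.4.** *Let $B_i=B(a_i,r_i)$ be disjoint, where $a_i\in\Gamma$, $z(a_i)=0$, $g(a_i)\ge g_0$, and $r_i$ and $r_i/8$ are admissible. Suppose that $B(a_i,4h)$ contains a cell $D_{k_i}$ such that all cells contained in $B_i\setminus B(a_i,r_i/4)$ have depth at least $\rho_{k_i}+\tau h$. Put*
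$$m_i=\inf\{\mu(B(a,r_i/16)):a\in\Gamma\cap B(a_i,3r_i/4)\}.$$
*Then*
$$\sum_i\min\big\{\tau^2g(a_i)^2h^2r_i^{d-4},\ \alpha^{-2}m_i^2r_i^{4-d}\big\}\le C_\Omega e^2+Ch^2.$$

*Proof.* Let $\xi_i$ be the vector of Lemma 4.2 for $B_i$. Consider first the indices with $\operatorname{osc}_{B_i}(w_h-\xi_i\cdot x)\ge\frac12g(a_i)\tau h$. By Lemma 4.2 they contribute at most $C_\Omega e^2$.

For any other index, choose a unit tangent vector $t_i$ at $a_i$ with $\xi_i=|\xi_i|t_i$, and a point $a_i'\in\Gamma$ with $a_i'=a_i-\frac12r_it_i+O(r_i^2)$. A cell $D_j$ meeting $B(a_i',r_i/8)$ lies in $B_i\setminus B(a_i,r_i/4)$, and $\xi_i\cdot(x-x')\le0$ for all $x\in D_j$, $x'\in D_{k_i}$. Hence $M_jw_h-M_{k_i}w_h<\frac12g(a_i)\tau h$, and $D_j$ is inactive by Lemma 4.3. Now apply Lemma 4.1 to the balls $B(a_i',r_i/8)$. ∎

Let $f$ be the density of the absolutely continuous part of $\mu|_\Gamma$ with respect to the surface measure $do$, and put $\kappa_{ac}=\int_\Gamma f|g|\,do$.

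**Theorem 4.5.** *Suppose that $\kappa_{ac}>0$. For every quasi-uniform family $\mathcal T_h$ there are sets $Z_h$ of $O(h^{-(d-1)/3})$ boundary vertices such that, on $\mathcal T_h[Z_h]$,*
$$c_\Omega\theta\,\kappa_{ac}\le\liminf_{h\to0}\frac{\alpha\|u-u_h\|^2}h\le\limsup_{h\to0}\frac{\alpha\|u-u_h\|^2}h\le4\kappa.$$

*Proof.* The upper bound is Theorem 3.5. By the theorems of Lebesgue, Lusin and Egorov, there is a compact set $K\subset\Gamma\cap\operatorname{supp}\mu$ on which $f$ and $g$ are continuous and positive, and such that
$$\int_Kfg\,do\ge\frac{\kappa_{ac}}2,\qquad\lim_{r\to0}\ \sup_{a\in K}\ r^{1-d}\int_{\Gamma\cap B(a,r)}|f-f(a)|\,do=0.$$
For $a\in K$ put $r(a)=(\alpha\theta h\,g(a)/f(a))^{1/3}$. Vitali's lemma provides disjoint balls $B(a_i,r_i)$, with $a_i\in K$ and $r_i=r(a_i)$, whose fivefold enlargements cover $K$. There are $O(h^{-(d-1)/3})$ of them.

Let $Z_h$ consist of a boundary vertex nearest to each $a_i$. By (2.6), Lemma 4.4 applies with $\tau=\theta$ and $g_0=\min_Kg$. For small $h$ we have $m_i\ge c_\Omega f(a_i)r_i^{d-1}$. With our choice of $r_i$ this gives
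$$C_\Omega e^2+Ch^2\ge c_\Omega\frac{\theta h}\alpha\sum_if(a_i)g(a_i)r_i^{d-1}\ge c_\Omega\frac{\theta h}\alpha\int_Kfg\,do.\qquad∎$$

We now allow an arbitrary multiplier. The spacing of the refined vertices must then be adapted to the dimension of $\mu$.

**Theorem 4.6.** *Suppose that $\kappa>0$. Let a quasi-uniform sequence be given whose mesh sizes decrease to zero and satisfy $\inf_kh_{k+1}/h_k>0$. Then there are a subsequence and sets $Z_h$ of boundary vertices such that, on $\mathcal T_h[Z_h]$,*
$$\lim_{h\to0}\frac{\log\|u-u_h\|}{\log h}=\frac12.$$

*Proof.* Fix $0<\gamma\le\frac14$ and put $\delta=\gamma^2/5$. By Theorem 3.5 and a diagonal argument, it suffices to find arbitrarily small $h$ and sets $Z$ for which $e\ge h^{1/2+2\gamma}$. Constants in this proof may depend on $\gamma$.

*Step 1: choice of scales.* Choose $g_0>0$ with $\mu(\Gamma\cap\{g\ge g_0\})>0$. By (3.1), $\mu$ has finite logarithmic $(d=2)$ or Newtonian $(d=3)$ energy. Thus $\mu$ has no atoms, and the lower local dimension
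$$\liminf_{r\to0}\frac{\log\mu(\Gamma\cap B(x,r))}{\log r}$$
is at least $d-2$ for $\mu$-almost every $x\in\Gamma$. As for any measure on $\Gamma$, it is at most $d-1$ almost everywhere; see [11] for the measure theory used here.

Choose $s\in[d-2,d-1]$ such that this dimension differs from $s$ by less than $\delta/2$ on a subset of $\Gamma\cap\{g\ge g_0\}$ of positive measure. Restrict to a compact part on which the upper bound for the mass of balls is uniform, and apply the Besicovitch density theorem. We obtain a compact set $K\subset\Gamma\cap\{g\ge g_0\}\cap\operatorname{supp}\mu$ such that $\sigma=\mu|_K\ne0$ satisfies
$$\sigma(B(x,r))\le Cr^{s-\delta}\qquad\text{for all }x\text{ and all }r\le1,\tag{4.1}$$
while for $\sigma$-almost every $x$ there are arbitrarily small $r$ with $\sigma(B(x,r))\ge r^{s+\delta}$.

For dyadic $r$ let
$$K_r=\{x\in K:\sigma(B(x,r)\setminus B(x,r/2))\ge r^{s+2\delta}\}.$$
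Almost every $x$ belongs to infinitely many $K_r$. Otherwise, as there are no atoms, summation over annuli would give $\sigma(B(x,r))=O(r^{s+2\delta})$. By the Borel–Cantelli lemma, $\sigma(K_r)\ge r^\delta$ for arbitrarily small dyadic $r$.

Fix such an $r$ and a maximal $8r$-separated set $\{a_1,\dots,a_n\}\subset K_r$. The balls $B_i=B(a_i,4r)$ are disjoint. With $U_i=K\cap B(a_i,r)\setminus B(a_i,r/2)$, we have by (4.1)
$$n\ge cr^{2\delta-s},\qquad\sigma(U_i)\ge r^{s+2\delta}.\tag{4.2}$$
Choose a mesh from the sequence with $cr^{s+4-d}\le h\le r^{s+4-d}$, and put $r'=r^{1+\gamma}$. Since $h\le r^2$, both $r'$ and $4r$ are admissible for small $r$, with $\tau=\theta$.

*Step 2: choice of $Z$.* If $s\le d-2+\gamma$, we mark the points $a_i$.

If $s>d-2+\gamma$, we use Rado's centerpoint theorem [13]. It provides a point $c_i$ such that every closed half-space containing $c_i$ contains at least the fraction $1/(d+1)$ of the measure $\sigma|_{U_i}$. This point lies in the convex hull of $\overline{U_i}$. By Carathéodory's theorem it lies in the convex hull of at most $d+1$ points $a_{il}\in\overline{U_i}\subset K$. We mark these points.

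In both cases $Z$ consists of a boundary vertex nearest to each marked point.

*Step 3: inactive balls.* Suppose that, on $\mathcal T_h[Z]$,
$$e\le h^{1/2}r^{4\gamma}.\tag{4.3}$$
Let $\xi_i$ be the vector of Lemma 4.2 for $B_i$. Lemmas 4.2 and 3.2 give
$$\sum_iE(B_i)^2\le Cr^{4-d}e^2,\qquad\sum_i\sigma(U_i)|\xi_i|\le Ce.$$
By (4.2) and (4.3), at least $n/2$ indices therefore satisfy both
$$E(B_i)\le Chr^{4\gamma-\delta}=o(h)\quad\text{and}\quad|\xi_i|\le Ch^{1/2}r^{4\gamma-4\delta}.\tag{4.4}$$
Fix such an index. We claim that there is $U_i'\subset U_i$ with $\sigma(U_i')\ge cr^{s+2\delta}$ such that no ball $B(x,r')$ with $x\in U_i'$ meets an active cell.

If $s\le d-2+\gamma$, then $r\le Ch^{1/2}r^{-\gamma/2}$. Hence $r|\xi_i|=o(h)$ and $\operatorname{osc}_{B_i}w_h=o(h)$. By (2.6) and Lemma 4.3 we can take $U_i'=U_i$.

If $s>d-2+\gamma$, let $a'$ maximize $\xi_i\cdot a_{il}$ among the points $a_{il}$. The set $\{x\in U_i:\xi_i\cdot(x-a')\le0\}$ has measure at least $\sigma(U_i)/(d+1)$. Remove from it the balls $B(a_{il},3r')$ and, if $\xi_i\ne0$, the strip $|\xi_i\cdot(x-a')|\le3r'|\xi_i|$. Call the remainder $U_i'$.

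Since $\xi_i$ is tangential and $r^2\le r'$, the removed part is covered by $C(r/r')^{d-2}$ balls of radius $r'$. By (4.1) its measure is at most
$$Cr^{s+\gamma(s-d+2)-(1+\gamma)\delta}\le Cr^{s+3\delta}.$$
Thus $\sigma(U_i')\ge cr^{s+2\delta}$.

Let $D_k$ be the cell of the vertex chosen for $a'$, and let $D_j$ meet $B(x,r')$ with $x\in U_i'$. Then $\rho_j\ge\rho_k+\theta h$ by (2.6). Moreover $\xi_i\cdot(x'-x'')\le0$ for all $x'\in D_j$, $x''\in D_k$. Hence $M_jw_h-M_kw_h\le C_\Omega E(B_i)=o(h)$, and $D_j$ is inactive by Lemma 4.3. This proves the claim.

*Step 4: conclusion.* Cover $U_i'$ by $C(r/r')^{d-1}$ balls of radius $r'/2$ centred in $U_i'$. One of them has measure at least $cr^{s+2\delta+2\gamma}$. Applying Lemma 4.1 to one such ball for each index satisfying (4.4), we find
$$e^2+h^2\ge c\,n\,r^{2s+4\delta+4\gamma}r^{(1+\gamma)(4-d)}\ge c\,h\,r^{6\delta+6\gamma}\ge c\,h\,r^{7\gamma}.$$
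For small $r$ this contradicts (4.3), because $h^2\le hr^2$ and $7\gamma<2$. Consequently $e>h^{1/2}r^{4\gamma}\ge h^{1/2+2\gamma}$. ∎

Theorems 3.5 and 4.6 together give the following alternative.

**Corollary 4.7.** *Let $d=2$ or $u_0\in L^\infty(\Omega)$. The following are equivalent.*

1. *$\kappa=0$.*
2. *On every quasi-uniform family, $\|u-u_h\|=O(h|\log h|)$.*
3. *On every quasi-uniform family, $\|u-u_h\|=O(h^{1/2+\epsilon})$ for some $\epsilon>0$.*

## 5 An explicit example

Let $\Omega$ be the unit disc, let $\alpha>0$, and put
$$b=\tfrac12(1-|x|^2),\qquad y_0=2-\tfrac12|x|^2,\qquad u_0=\tfrac1{2\alpha}|x|^2.$$
By Green's formula, (1.2) holds with $u=y=0$, $p=\frac12|x|^2$ and $\mu$ the arc length on $\Gamma$. Here $z=\rho-\rho^2/2$ and $g=1$.

For integers $N$ and $1\le n\le N$ we define a mesh $\mathcal T_{N,n}$. Its nodes are the origin, $8i$ equally spaced points on the circle of radius $i/N$ for $1\le i<N$, and $L+n$ equally spaced points on $\Gamma$, where $L=8(N-1)$. Each circle has a node on the positive horizontal axis.

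Join the origin to the first circle. In each annulus, join every edge of the inner polygon to the outer node that is closest in angle to its midpoint, with ties resolved counterclockwise. Complete the annulus by triangles with an edge on the outer circle. These meshes are quasi-uniform, with $h\sim1/N$.

For $n=8$ this is the regular subdivision of an octagon with its nodes placed on circles. For dyadic $N$ it has the connectivity of the meshes in [7, Example 4.1].

**Theorem 5.1.** *Fix $\gamma\in(\frac13,\frac23)$. For all sufficiently large $N$ and all $1\le n\le N^\gamma$, the solution of (2.4) on $\mathcal T_{N,n}$ satisfies*
$$c\min\{n^{1/2}h^{2/3},\,n^{-3/2}\}\le\|u-u_h\|\le C\min\{n^{1/2}h^{2/3},\,n^{-3/2}\}.$$
*In particular, the exact order is $2/3$ for $n=8$ and $1/2$ for $n\sim N^{1/3}$. Every order in $[\frac12,1)$ occurs for a suitable choice $n\sim N^t$, $t<\frac23$.*

*Proof.* We first compute the depths. In units of the boundary spacing, the angles of the inner edge midpoints in the last annulus form an arithmetic progression with difference $1+n/L$. Hence exactly $n$ boundary nodes $a_1,\dots,a_n$ are not joined to an inner edge, and consecutive ones are $2\pi/n+O(h)$ apart along $\Gamma$.

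Each $a_i$ belongs to two triangles, both with an edge on $\Gamma$. Every other boundary node belongs to two such triangles and to one triangle with an inner edge. The area of the latter is $1+n/L+O(h)$ times that of the former.

The barycentric cell of a vertex occupies one third of each adjacent triangle. On this part, the barycentric coordinate of the vertex has mean $11/18$, and the other two have mean $7/36$. In the last annulus, $\rho$ agrees up to $O(h^2)$ with the piecewise linear function with nodal values $0$ and $1/N$. Up to $O(h^2)$, the depths of the boundary cells are therefore
$$\rho^-=\frac7{36N}\quad\text{at the }a_i,\qquad\rho^+=\frac7{36N}\cdot\frac{4+2n/L}{3+n/L}=\frac{7+o(1)}{27N}\quad\text{at the other nodes}.$$
Cells of interior nodes have depth at least $\frac{11}{18N}-Ch^2$. Since $\beta_j=M_jI_hb$, we have $\beta_j=\rho^\pm+O(h^2)$ for the respective boundary cells, and $\beta_j\ge\rho^+$ for all other cells.

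*Lower bound.* Put $r=\min\{h^{1/3},1/n\}$. Lemma 4.4 applies to the balls $B(a_i,r)$ with a fixed $\tau>0$, and $m_i\ge cr$. Hence
$$e^2+h^2\ge cn\min\{h^2r^{-2},r^4\}=cnr^4=c\min\{nh^{4/3},n^{-3}\}.$$
Because $\gamma<\frac23$, the term $h^2$ is negligible compared with the right side.

*Upper bound for $n\le h^{-1/3}$.* Here $r=h^{1/3}$. Take
$$\phi=\rho^+\Big(1-\sum_i\phi_{a_i,r}\Big)-C_1h^2.$$
By (2.3), $\|\phi-R_h\phi\|_{L^\infty}\le Ch^3r^{-2}|\log h|\le Ch^2$. Thus $M_jR_h\phi\le\beta_j$ for all $j$ if $C_1$ is large. With $\lambda_j=\mu(D_j)$ we have $\Lambda=Ch$ and
$$\sum_j\lambda_j(\beta_j-M_jR_h\phi)\le C(nrh+h^2),\qquad\|\phi\|_{H^2}^2\le Cnh^2r^{-2}.$$
Lemma 3.4 gives $e^2\le Cnh^{4/3}$.

*Upper bound for $n\ge h^{-1/3}$.* Take the constant $\phi=\rho^--C_1h^2$. Let $\lambda=\sum_i\omega_iM_{k_i}$, where $D_{k_i}$ is the cell of $a_i$ and the $\omega_i$ are the weights of the trapezoidal rule on $\Gamma$ with nodes $a_i$. The sum in Lemma 3.4 is then $O(h^2)$.

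The trapezoidal rule has error at most $Cn^{-3/2}\|v\|_{H^{3/2}(\Gamma)}$. Moreover $H^2(\Omega)\subset C^{0,3\gamma/2}(\bar\Omega)$. Together with (2.2), this gives
$$|\langle\mu-\lambda,R_hv\rangle|\le C\big(n^{-3/2}+h^{3\gamma/2}+h\big)\|v\|_{H^2}\le Cn^{-3/2}\|v\|_{H^2}.$$
Lemma 3.4 now yields $e^2\le Cn^{-3}$. ∎

## 6 Appendix

We prove Lemma 3.1. Steps 1 and 3 adapt the idea of [5] of bounding the adjoint state on the support of the multiplier. Step 2 is a tangential version of Frehse's difference quotient argument [9].

Extend $\mathcal G$ to measures by duality. It preserves positivity, and $p=\mathcal G\mu+\mathcal G(y-y_0)$, where the last term belongs to $V$. Let $S_t$ be the semigroup generated by $-A$ with Neumann conditions, and put
$$\bar S_t=\frac1t\int_0^tS_{t'}\,dt'=\frac1t(1-S_t)\mathcal G.$$
These operators preserve positivity and are contractions in $L^\infty$, and $\bar S_t$ maps $L^2(\Omega)$ into $V$. At a zero $x$ of $z$ we have $(S_t-1)z(x)\ge0$. Since $(S_t-1)y=-t\bar S_tu$, this gives
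$$\bar S_t\mathcal G\mu(x)\le C+\alpha\bar S_tu_0(x)+\frac\alpha t(S_t-1)b(x).\tag{6.1}$$

*Step 1: the interior part of $\mu$.* Let $K\subset\Omega$ be compact. Cutting off $b$ outside a neighbourhood of $K$ and using the off-diagonal decay of the heat kernel, we obtain
$$\limsup_{t\to0}\ \sup_K\ t^{-1}(S_t-1)b\le\|Ab\|_{L^\infty}.\tag{6.2}$$
Put $\lambda=\mu|_K$ and $Y_t^2=\langle\lambda,\bar S_t\mathcal G\lambda\rangle$. Integrate (6.1) against $\lambda$ and use $\mathcal G\lambda\le\mathcal G\mu$. For small $t$,
$$Y_t^2\le C+\alpha\langle\lambda,\bar S_tu_0\rangle\le C+\alpha Y_t\|u_0\|_{H^1},$$
with $C$ independent of $K$. The last inequality is the Cauchy–Schwarz inequality in an eigenbasis of $A$, since the eigenvalues of $\bar S_t$ lie in $(0,1]$.

These eigenvalues increase to $1$ as $t\downarrow0$, so $\|\mathcal G\lambda\|_{H^1}\le C$. Exhausting $\Omega$ by compact sets, we conclude that $\mathcal G(\mu|_\Omega)\in H^1(\Omega)$.

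*Step 2: the boundary part of $\mu$.* Let $X$ be a smooth tangent field on $\Gamma$. Extend it so that, in normal coordinates near $\Gamma$, it is independent of $\rho$, and cut it off further inside. Write $v_t$ for the composition of $v$ with the flow of $X$. This operation preserves $V$.

The form $Q(v,v')=\alpha(Av,Av')+(v,v')$ is coercive on $V$, and a change of variables shows that
$$|Q(v_t,v'_t)-Q(v,v')|\le C|t|\,\|v\|_{H^2}\|v'\|_{H^2}.\tag{6.3}$$
Let $y^*$ be the optimal state for (1.1) without the constraint. Its control belongs to $H^1(\Omega)$, so $y^*\in H^3(\Omega)$. By (1.2), $\zeta=y-y^*$ satisfies $Q(\zeta,\cdot)=-\langle\mu,\cdot\rangle$ on $V$.

Put $v=y-y_{-t}$ with $t>0$. On $\operatorname{supp}\mu$ we have
$$v_t-v=y_t+y_{-t}-2y\le b_t+b_{-t}-2b\le Ct^2.$$
Using (6.3) and $\|y^*_{-t}-y^*\|_{H^2}\le Ct$, we find
$$-Ct^2\le Q(\zeta,v_t-v)\le Q(\zeta_{-t}-\zeta,v)+Ct\|v\|_{H^2}\le-Q(v,v)+Ct\|v\|_{H^2}.$$
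Hence $\|v\|_{H^2}\le Ct$. It follows that $Xy\in H^2(\Omega)$, and therefore $Xu,Xp\in L^2(\Omega)$.

By Step 1, the function $p_\Gamma=\mathcal G(\mu|_\Gamma)$ has tangential derivatives in $L^2$ in a collar of $\Gamma$. It solves $Ap_\Gamma=0$ in $\Omega$, so $\partial_\rho^2p_\Gamma\in H^{-1}$ in the collar. Thus $\partial_\rho p_\Gamma$ and all its first derivatives belong to $H^{-1}$ there. By Lions' lemma [8, Chapter III], a distribution with this property lies in $L^2$.

Since $p_\Gamma$ is smooth inside $\Omega$, we obtain $p,u\in H^1(\Omega)$ and $y\in H^3(\Omega)$. Identity (3.1) follows from (1.2) by approximating $v$ by $S_tv$.

*Step 3: boundedness.* Suppose that $\kappa=0$ and $u_0\in L^\infty(\Omega)$. Then $\mu$-almost every point either lies in $\Omega$, where (6.2) applies, or is a point $x\in\Gamma$ with $g(x)=0$.

Let $\tilde b\in V\cap W^{2,\infty}(\Omega)$ equal $b\circ\pi$ near $\Gamma$. As $g$ is Lipschitz, a point $x$ of the second kind satisfies
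$$b\le\tilde b+C|\cdot-x|^2\quad\text{in }\bar\Omega,$$
with equality at $x$. By convexity of $\Omega$, the function $|\cdot-x|^2+2dt$ is a supersolution of the Neumann problem for $\partial_t+A$. Hence $(S_t-1)b(x)\le Ct$.

The function $\bar S_t\mathcal G\mu$ increases as $t\downarrow0$, because $\partial_tS_t\mathcal G\mu=-S_t\mu\le0$. Thus (6.1) gives a constant $C_1>0$ such that $\bar S_t\mathcal G\mu\le C_1$ holds $\mu$-almost everywhere, for every $t>0$. Consequently
$$\big(\mathcal G\mu,(\bar S_t\mathcal G\mu-C_1)^+\big)_{H^1}=\big\langle\mu,(\bar S_t\mathcal G\mu-C_1)^+\big\rangle=0.$$
Letting $t\to0$ yields $(\mathcal G\mu-C_1)^+=0$. Since $\mathcal G\mu\ge0$, both $p$ and $u$ are bounded. ∎
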